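# An Exact Condition for Learning in Asynchronous Games at All but Boundedly Many Step-Size Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially asynchronous gradient play converges in quasidominant games, but in strongly monotone games it can diverge however small the step size. We show that this divergence is a resonance between the update schedule and the step size, and that no schedule resonates at more than a bounded number of scales. Suppose the gradient flow is uniformly exponentially stable when the agents move at constant paces; for quadratic games this is a D-stability condition. Then, for every schedule and every horizon, the last iterate is exponentially close to the Nash equilibrium for all step sizes outside $K$ octaves, where $K$ depends on neither the schedule nor the horizon. The condition is also necessary. In $\mu$-strongly monotone games with $N$ agents and asynchrony bound $B$, the worst-case value of $K$ is of order $NB/\mu^2$, up to a factor $\ln B$. We also treat games with many equilibria and zeroth-order feedback.

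## I. Introduction

Gradient play is a basic model of how self-interested agents adjust their actions, and most of its theory assumes that they move simultaneously. Wang, Yi, Zavlanos and Johansson [1] asked in which games it still converges under partial asynchronism [2], where each agent is only known to update once in every $B$ steps. They proved that quasidominance is sufficient, with squared errors $\tilde O(T^{-1})$ for first-order and $\tilde O(T^{-1/3})$ for zeroth-order feedback. They also pointed out that strong monotonicity is not sufficient. Quasidominance requires weak interaction, so this leaves strongly coupled games without a guarantee.

This paper gives a necessary and sufficient condition for the same first-order algorithm and the same schedules, once a bounded number of octaves of step sizes is set aside. There are three contributions.

1. In every convex game with Lipschitz gradients, arbitrary schedules are no worse than constant paces outside boundedly many octaves. The decay exponent is the same (Theorem 1). A version for time averages needs no stability assumption (Theorem 2).
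2. In strongly monotone games, $O(NB\mu^{-2}\ln B)$ octaves suffice (Theorem 3) and $\Omega(NB\mu^{-2})$ are needed (Theorem 4).
3. Under the condition of Theorem 1, the zeroth-order algorithm of [1] has squared error $\tilde O(T^{-1/2})$ at most time steps (Theorem 5).

The closest general theory is asynchronous stochastic approximation. Borkar [4] and Perkins and Leslie [5] obtain a limit in which the paces vary over time, so their convergence results need stability under that variation or conditions that remove it. Stability under constant unequal paces goes back to Arrow and McManus [3] and is studied for learning in games in [6]. We show that constant paces govern arbitrary schedules at most scales. Recent work on delayed feedback [7] and cyclic updates [8] designs new algorithms for different models.

A second related line concerns switched systems. Liberzon and Shim [9] prove stability when the variation splits into a given slow part and a given fast part. Lawley, Mattingly and Reed [10] show that stability can be lost and regained several times as the switching rate varies. We assume no separation of time scales and bound how many scales can be unstable.

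Several tools are borrowed. Lemma 2 is a form of the local repetition lemma of Feige, Koren and Tennenholtz [11], and our lower bound combines parametric resonance with a multiscale walk of the kind used there. The Lyapunov function for Theorem 3 is modeled on roughness-penalized likelihood [12] and the Ermakov–Lewis invariant [13]. That the smoothing bias of zeroth-order play enters the error quadratically was shown for synchronous games in [14].

Section II states the model and Section III gives the exact condition. Sections IV and V treat strongly monotone games and zeroth-order feedback. Section VI concludes, and the Appendix contains the proofs.

## II. Problem Definition

Agent $i\in\{1,\dots,N\}$ chooses $x_i$ in a closed convex set $\mathcal X_i\subseteq\mathbb R^d$. Its cost $C_i(x_i,x_{-i})$ is convex and differentiable in $x_i$. Let $\mathcal X=\prod_i\mathcal X_i$, $F_i=\nabla_iC_i$ and $F=(F_1,\dots,F_N)$. A *schedule* gives each agent a set of update times $\mathbb T^i\subseteq\{0,1,\dots\}$. The first-order algorithm of [1] is

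$$x_{i,t+1}=\begin{cases}\mathcal P_{\mathcal X_i}\big(x_{i,t}-\eta F_i(x_t)\big),&t\in\mathbb T^i,\\ x_{i,t},&\text{otherwise},\end{cases}\tag{1}$$

where $\mathcal P$ denotes projection. We fix an integer $B\ge2$ and make two assumptions throughout.

**Assumption 1.** Any $B$ consecutive time steps contain an element of each $\mathbb T^i$.

**Assumption 2.** The map $F$ is $1$-Lipschitz on $\mathcal X$, and the game has a Nash equilibrium $x^*$.

The Lipschitz constant $1$ is a normalization, because scaling the costs only rescales $\eta$.

An *octave* is an interval $(2^{-k-1},2^{-k}]$ with $k\in\{0,1,\dots\}$. Fix a schedule and a horizon $T$. A statement holds *outside $K$ octaves* if, after at most $K$ octaves are removed from $(0,1]$, it holds for every remaining $\eta$ and every initial point. The removed octaves may depend on the schedule and on $T$. Thus the schedule may be adversarial, but it is fixed before the step size is chosen.

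A *pace* is a step function $a$ with values in $\mathcal A=[1/B,1]^N$. An *$a$-flow* is a solution of

$$\dot y_i(s)\in-a_i(s)F_i(y(s))-\mathcal N_{\mathcal X_i}(y_i(s)),\tag{2}$$

where $\mathcal N$ is the normal cone. Each initial point in $\mathcal X$ has a unique locally Lipschitz solution [15, Ch. III]. A flow with constant $a$ is called *frozen*.

## III. Exact Condition for Convergence of Asynchronous Games

### A. Simple Case Illustration

Take $\mathcal X=\mathbb R^2$, $B=2$ and, up to normalization,

$$F(x)=Jx,\qquad J=\begin{pmatrix}\mu&1\\-1&\mu\end{pmatrix}.$$

For $0<\mu<1$ this game is strongly monotone but not quasidominant. The matrix $-AJ$ is Hurwitz for every positive diagonal $A$.

First let $\mu=0$. In time $\pi/\sqrt2$, the pace $(\frac12,1)$ carries $(1,0)$ to $(0,\sqrt2)$. In the same time, the pace $(1,\frac12)$ carries that point to $(-2,0)$. The cycle therefore has eigenvalue $-2$. By continuity, for small $\mu>0$ and *every* small $\eta$, there is a schedule with period about $\sqrt2\pi/\eta$ on which (1) diverges. So Hurwitz frozen matrices do not protect against a schedule tuned to $\eta$.

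Now concatenate ever longer runs of these schedules, using each small $\eta=2^{-k}$ infinitely often. The one-step matrices are invertible, so we obtain a single schedule whose transition matrices are unbounded for all these step sizes. Hence the exceptional octaves must be allowed to depend on $T$.

Both features of the definition in Section II are therefore unavoidable.

### B. General Function Case

For $\gamma>0$, consider two properties of the game.

- **$(\mathrm D_\gamma)$** There is $M$ such that every frozen flow satisfies $\|y(s)-x^*\|\le Me^{-\gamma s}\|y(0)-x^*\|$ for all $s\ge0$.
- **$(\mathrm A_\gamma)$** There are $K$ and $M$ such that, for every schedule and every $T$, the following holds outside $K$ octaves:

$$\|x_T-x^*\|\le Me^{-\gamma\eta T}\|x_0-x^*\|.\tag{3}$$

**Theorem 1.** *Let $0<\gamma'<\gamma$. Then $(\mathrm D_\gamma)$ implies $(\mathrm A_{\gamma'})$, and $(\mathrm A_\gamma)$ implies $(\mathrm D_{\gamma'})$.*

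Consider an unconstrained quadratic game $F(x)=Jx$ with scalar actions. By compactness of $\mathcal A$, property $(\mathrm D_\gamma)$ holds for some $\gamma>0$ exactly when $-\mathrm{diag}(a)J$ is Hurwitz for all $a\in\mathcal A$. It holds for every $B$, with a rate depending on $B$, exactly when $-J$ is D-stable. This answers question (Q3) of [1] in the sense of (3). No common Lyapunov function is required.

**Corollary 1.** *Suppose $(\mathrm A_\gamma)$ holds with constant $K$.*

*(i) Draw $\eta=2^{-k}$ with $k$ uniform in $\{1,\dots,\lceil K/\epsilon\rceil\}$. For every schedule and every $T$, (3) holds with probability at least $1-\epsilon$.*

*(ii) For every schedule, outside $K$ octaves that do not depend on $T$, (3) holds for infinitely many $T$.*

*(iii) For every stationary ergodic random schedule and every $\eta$ outside $K$ deterministic octaves, $\limsup_T T^{-1}\ln\|x_T-x^*\|\le-\gamma\eta$ almost surely.*

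The reduction to constant paces also holds without any stability assumption.

**Theorem 2.** *Let $\mathcal X$ be compact and $f:\mathcal X\to\mathbb R$ continuous. Let $\bar f$ be the supremum over frozen flows of $\limsup_{S\to\infty}S^{-1}\int_0^Sf(y(s))\,ds$. For every $\epsilon>0$ there are $K$ and $H$ such that, for every schedule and every $T$, outside $K$ octaves,*

$$\eta T\ge H\quad\Longrightarrow\quad\frac1T\sum_{t<T}f(x_t)\le\bar f+\epsilon .$$

For example, let $f$ be the distance to the set of Nash equilibria. If every frozen flow approaches that set, at whatever rate, then $\bar f=0$. Asynchronous play at the remaining step sizes then spends most of its time near that set.

## IV. First-Order Learning in Strongly Monotone Games

The game is *$\mu$-strongly monotone*, with $0<\mu\le1$, if $\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ on $\mathcal X$. For these games we determine the number of exceptional octaves almost exactly.

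**Theorem 3.** *There is an absolute constant $C$ with the following property. For every schedule, every $T$ and every $\mu$, outside $CNB\mu^{-2}\ln B$ octaves,*

$$\|x_T-x^*\|^2\le CB^2\exp\Big(-\frac{\mu\eta T}{6B}\Big)\|x_0-x^*\|^2$$

*holds simultaneously in all $\mu$-strongly monotone games.*

The substitution $x_i\mapsto\sqrt{\lambda_i}\,x_i$, $C_i\mapsto\lambda_iC_i$ commutes with (1). The theorem therefore extends to games that are strongly monotone with weights $\lambda_i$. By the proof of [1, Lemma 1], these include all quasidominant games.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for $N\ge4$, $B\ge2$ and $\mu\le c$. There are a $\mu$-strongly monotone game on $\mathbb R^N$ and a point $x_0\ne x^*$ such that, for every $H$ and all large $T$, some schedule has step sizes in at least $cNB\mu^{-2}$ different octaves satisfying*

$$\eta T\ge H\qquad\text{and}\qquad\|x_T-x^*\|\ge e^{\mu\eta T/B}\|x_0-x^*\|.$$

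Since $H$ is arbitrary, no choice of $M$ and $\gamma$ in (3) permits fewer exceptions. The count in Theorem 3 is thus optimal in $N$ and $\mu$, and optimal in $B$ up to $\ln B$.

## V. Zeroth-Order Asynchronous Games

**Assumption 3.** Each $\mathcal X_i$ is compact and contains the ball of radius $R$ about the origin, and each $C_i$ is continuous.

The zeroth-order algorithm of [1] uses a radius $\delta\in(0,R/2]$ and starts in $(1-\delta/R)\mathcal X$. At $t\in\mathbb T^i$, agent $i$ draws an independent uniform unit vector $u_{i,t}$, plays $\hat x_{i,t}=x_{i,t}+\delta u_{i,t}$, and sets

$$x_{i,t+1}=\mathcal P_{(1-\delta/R)\mathcal X_i}(x_{i,t}-\eta g_{i,t}),\qquad g_{i,t}=\tfrac d\delta\,C_i(\hat x_t)\,u_{i,t}.\tag{4}$$

At other times it keeps $x_i$ and replays $\hat x_{i,t-1}$, with $\hat x_{i,-1}=x_{i,0}$.

**Theorem 5.** *Let Assumption 3 and $(\mathrm D_\gamma)$ hold, and let $\epsilon>0$. There are $K$ and $M$ such that, for every schedule and every $T$, outside $K$ octaves, the bound*

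$$\mathbb E\|x_t-x^*\|^2\le M\big(e^{-\gamma\eta t}+\delta^2+\eta/\delta^2\big)$$

*holds for all $\delta\in(0,R/2]$ and all but $\epsilon T$ of the times $t<T$.*

For large $T$, take $\eta=2^k\ln T/(\epsilon\gamma T)$ with $k$ uniform in $\{1,\dots,\lceil K/\epsilon\rceil\}$, and $\delta=\eta^{1/4}$. With probability at least $1-\epsilon$ over $k$, the mean squared error is $O(\sqrt{\ln T/T})$ at all but $2\epsilon T$ times. Compared with [1], the class of games is larger and the rate is faster, but the guarantee covers most iterates rather than the last.

## VI. Conclusion

Outside a bounded number of step-size octaves, partially asynchronous gradient play is exponentially stable exactly when play at constant paces is. In strongly monotone games, that number is of order $NB/\mu^2$ in the worst case, up to a factor $\ln B$ that remains open. These results describe the unmodified dynamics and are not efficient tuning rules. They guarantee a useful step size only once $\log_2T$ exceeds $K$, and the step size in Corollary 1(i) can be exponentially small in $K/\epsilon$.

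## Appendix

### A. Two Lemmas

Define

$$G(x)=F(x)-F(x^*),\qquad\phi_i(x)=\langle F_i(x^*),x_i-x_i^*\rangle,\qquad W(x)=\|x-x^*\|^2+\sum_i\phi_i(x).$$

The equilibrium conditions give $\phi_i\ge0$ on $\mathcal X$. Each step of (1) fixes $x^*$ and is $(1+\eta)$-Lipschitz. Likewise, the distance from a flow to $x^*$ grows by a factor at most $e^s$ in time $s$.

For real $t\ge0$, let $\chi_i(t)$ be the indicator of $\lfloor t\rfloor\in\mathbb T^i$. Write $\Delta_{i,t}=x_{i,t+1}-x_{i,t}$. The projection gives

$$\langle\Delta_{i,t}+\eta\chi_i(t)F_i(x_t),\,x_{i,t+1}-v\rangle\le0\qquad(v\in\mathcal X_i).\tag{5}$$

Along a flow, $\langle\dot y_i+a_iF_i(y),\dot y_i\rangle=0$ almost everywhere, because both $\dot y_i$ and $-\dot y_i$ are tangent to $\mathcal X_i$. This identity, (5) with $v=x_{i,t}$, and Young's inequality give

$$\frac d{ds}\phi_i(y)\le-\frac{\|\dot y_i\|^2}{2a_i}+\frac{\|G_i(y)\|^2}2,\qquad\phi_i(x_{t+1})-\phi_i(x_t)\le-\frac{\|\Delta_{i,t}\|^2}{2\eta}+\frac{\eta\|G_i(x_t)\|^2}2.\tag{6}$$

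A pace $a$ is *$\theta$-close* to the schedule on an interval if $|\int_I(\chi_i(s/\eta)-a_i(s))\,ds|\le\theta$ for every subinterval $I$ and every $i$. We pass between schedules and paces in two ways.

- *The pace $p$ of a schedule.* For consecutive elements $t<t'$ of $\{-1\}\cup\mathbb T^i$, put $p_i=1/(t'-t)$ on $[t+1,t'+1)$. Then $p$ takes values in $\mathcal A$ and $0\le\int_0^r(p_i-\chi_i)\le1$ for all $r$. Hence $p(s/\eta)$ is $\eta$-close.
- *The rounding of a pace $a$.* Agent $i$ updates at $t$ when $\lfloor\int_0^{t+1}a_i\rfloor>\lfloor\int_0^ta_i\rfloor$. This schedule satisfies Assumption 1, and $a(s/\eta)$ is $4\eta$-close to it.

**Lemma 1.** *There is an absolute constant $c_0$ as follows. Let $t_0<t_1$ be integers, $S=\eta(t_1-t_0)$ and $\theta\ge\eta$. Let $a$ be $\theta$-close on $[\eta t_0,\eta t_1]$.*

*(a) The $a$-flow with $y(\eta t_0)=x_{t_0}$ satisfies $\|x_t-y(\eta t)\|^2\le c_0\theta e^{c_0S}W(x_{t_0})$ for $t_0\le t\le t_1$.*

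*(b) Let $S\ge2$ and $\eta\le1/B$. Suppose every $a$-flow started at a time $s\in[\eta t_0,\eta t_0+2]$ satisfies $\|y(\eta t_1)-x^*\|^2\le\lambda W(y(s))$. Then*

$$\|x_{t_1}-x^*\|^2\le c_0B\,(\lambda+\theta e^{c_0S})\,\|x_{t_0}-x^*\|^2.$$

*Proof.* Take $t_0=0$.

(a) Let $q$ be the linear interpolation with $q(\eta t)=x_t$. On $[\eta t,\eta t+\eta)$ put $x^-=x_t$ and $x^+=x_{t+1}$. Write $\lesssim$ for an inequality up to a factor $Ce^{CS}$ with $C$ absolute.

Both $\|q-x^*\|^2$ and $\|y-x^*\|^2$ are $\lesssim W(x_0)$. The functions $\phi_i$ are nonnegative, and (6) bounds their total increase. Integrating (6) therefore gives

$$\int_0^S\Big(\|\dot q\|^2+\|\dot y\|^2+\sum_i\big|\tfrac d{ds}\phi_i(q)\big|+\sum_i\big|\tfrac d{ds}\phi_i(y)\big|\Big)ds\lesssim W(x_0).\tag{7}$$

Let

$$h_i=\langle F_i(y),q_i-y_i\rangle=\phi_i(q)-\phi_i(y)+\langle G_i(y),q_i-y_i\rangle.$$

Then $h_i(0)=0$, and $\sum_i\int_0^S|\dot h_i|\lesssim W(x_0)$ by (7).

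By (2), $-\langle\dot y_i,q_i-y_i\rangle\le a_ih_i$. By (5) and $\langle\dot q_i,x_i^+-q_i\rangle\ge0$,

$$\langle\dot q_i,q_i-y_i\rangle\le-\chi_i(s/\eta)\,\langle F_i(x^-),x_i^+-y_i\rangle.$$

The last inner product equals

$$h_i+\langle F_i(q)-F_i(y),q_i-y_i\rangle+\langle F_i(x^-)-F_i(q),q_i-y_i\rangle+\langle F_i(x^-),x_i^+-q_i\rangle.$$

Consequently,

$$\tfrac12\tfrac d{ds}\|q-y\|^2\le\|q-y\|^2+\sum_i\big(a_i-\chi_i(s/\eta)\big)h_i+\eta r,$$

where $r=\|\dot q\|(\|q-y\|+\|G(x^-)\|)+\sum_i|\frac d{ds}\phi_i(q)|$. By (7), $\int_0^S r\lesssim W(x_0)$. Integration by parts bounds the integral of the middle term over any $[0,s]$ by $2\theta\sum_i\int_0^S|\dot h_i|$. Grönwall's inequality proves (a).

(b) Let $m=B\lceil1/(\eta B)\rceil$, so that $\eta m\in[1,2]$. Summing (5) with $v=x_i^*$ gives

$$\eta\sum_{t<m}\sum_i\chi_i(t)\phi_i(x_{t+1})\le\tfrac12\|x_0-x^*\|^2+\eta\sum_{t<m}\|G(x_t)\|\,\|x_{t+1}-x^*\|\le C\|x_0-x^*\|^2.$$

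Each agent updates at least $1/(\eta B)$ times before $m$. Hence $\sum_i\min_{t\le m}\phi_i(x_t)\le CB\|x_0-x^*\|^2$. By (6), the subsequent increases of the $\phi_i$ up to time $m$ total at most $C\|x_0-x^*\|^2$. Thus $W(x_m)\le C'B\|x_0-x^*\|^2$. Now apply (a) and the hypothesis to the flow started at $x_m$, and enlarge $c_0$. ∎

The *blocks of level $k$* are the intervals $[j2^k,(j+1)2^k)$ contained in $[0,T)$. Let $\bar p_I\in\mathcal A$ be the mean of $p$ on a block $I$. The block is *$\theta$-regular* if $\|\int_{I'}(p-\bar p_I)\|_\infty\le\theta|I|$ for every subinterval $I'\subseteq I$.

**Lemma 2** (cf. [11]). *Let $\theta,\alpha\in(0,1)$ and $r=\lceil\log_2(4/\theta)\rceil$. At most $8rN/(\alpha\theta^2)$ levels have more than a fraction $\alpha$ of blocks that are not $\theta$-regular.*

*Proof.* For $k\in\mathbb Z$, let $p^{(k)}$ be obtained by averaging $p\mathbf 1_{[0,T)}$ over the dyadic intervals of length $2^k$. Put $E_k=\int\|p^{(k)}\|^2\in[0,NT]$. By orthogonality,

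$$\int\|p^{(k-r)}-p^{(k)}\|^2=E_{k-r}-E_k.$$

These quantities sum over $k$ to at most $rNT$.

Let $I$ be a block of level $k$. Replacing $p$ by $p^{(k-r)}$ changes each coordinate of an integral over $I'$ by at most $2\cdot2^{k-r}\le\theta|I|/2$. If $I$ is irregular, the Cauchy–Schwarz inequality then gives $\int_I\|p^{(k-r)}-p^{(k)}\|^2\ge\theta^2|I|/4$. The blocks of a nonempty level cover at least half of $[0,T)$. So each level counted in the lemma has $E_{k-r}-E_k\ge\alpha\theta^2T/8$. ∎

### B. Proofs of Theorem 1 and Corollary 1

*Sufficiency.* Assume $(\mathrm D_\gamma)$ and put $\gamma''=(\gamma+\gamma')/2$. Let $S_0\ge2$ be a power of two and let $\theta\le1/B$. For $\eta\in(2^{-k-1},2^{-k}]$ with $\eta\le\theta$, use blocks of length $\ell=2^{k+1}S_0$. Then $S=\eta\ell\in(S_0,2S_0]$, and different octaves use different levels.

On a $\theta$-regular block, the constant pace $\bar p_I$ is $(\theta S+\eta)$-close, hence $3\theta S_0$-close. By Lemma 1(b), the block multiplies the squared distance to $x^*$ by at most

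$$c_0B\big(M^2e^{-2\gamma(S-2)}+3\theta S_0e^{2c_0S_0}\big).$$

Choose $S_0$ large and then $\theta$ small, so that this is at most $e^{-2\gamma''S}$. A regular block now multiplies the distance by at most $e^{-\gamma''S}$, and any block multiplies it by at most $e^S$.

Let $\alpha=(\gamma''-\gamma')/(1+\gamma'')$. Then:

$$\text{if at most }\alpha n\text{ of }n\text{ blocks are irregular, their factors multiply to at most }e^{-\gamma'Sn}.\tag{8}$$

Remove the octaves that meet $(\theta,1]$ and those whose level is counted in Lemma 2. Their number is bounded independently of the schedule and of $T$. For every other $\eta$, (8) applies to the full set of blocks. Fewer than $\ell$ steps remain, so (3) holds with rate $\gamma'$ and constant $e^{2(1+\gamma')S_0}$.

*Necessity.* Assume $(\mathrm A_\gamma)$ and choose $S\ge1$ with $M\le e^{(\gamma-\gamma')S}$. Fix a frozen flow $y$ with pace $a$, and run (1) from $y(0)$ on the rounding of $a$. For each large $T$, one of the step sizes $2^jS/T$ with $0\le j\le K$ satisfies (3). Let $T\to\infty$ along a subsequence on which $j$ is constant. Lemma 1(a) gives

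$$\|y(2^jS)-x^*\|\le e^{-\gamma'2^jS}\|y(0)-x^*\|.$$

Restart the argument at $y(2^jS)$ and repeat. Consecutive restarts are between $S$ and $2^KS$ apart. Hence $(\mathrm D_{\gamma'})$ holds with constant $e^{(1+\gamma')2^KS}$. ∎

*Corollary 1.* Part (i) is immediate. If (ii) failed, then $K+1$ step sizes in different octaves would all violate (3) for every large $T$, contradicting $(\mathrm A_\gamma)$.

For (iii), the ratio $\Phi_T=\sup_{x_0\ne x^*}\|x_T-x^*\|/\|x_0-x^*\|\le2^T$ is submultiplicative along the schedule. By Kingman's subadditive ergodic theorem [16], $T^{-1}\ln\Phi_T$ converges almost surely to a constant in $[-\infty,\infty)$ for each $\eta$. If that constant exceeded $-\gamma\eta$ for $K+1$ step sizes in different octaves, the same contradiction would follow. ∎

### C. Proof of Theorem 2

We may assume $|f|\le1$ and $\epsilon<1$. By Grönwall's inequality, a frozen flow depends continuously on $(a,y(0))$. By compactness there is $s_0$ such that every frozen flow has a time $s\in[1,s_0]$ at which the mean of $f$ over $[0,s]$ is below $\bar f+\epsilon/4$. Restarting at such times shows that its mean over $[0,S]$ is at most $\bar f+\epsilon/2$ for all $S\ge S_0$, where $S_0$ is a large power of two.

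Use the blocks of Appendix B with this $S_0$. The function $f$ is uniformly continuous, and $W$ and $\dot y$ are bounded. So for small $\theta$ and $\eta\le\theta$, Lemma 1(a) bounds the mean of $f(x_t)$ over a regular block by $\bar f+3\epsilon/4$.

Remove the octaves meeting $(\theta,1]$ and those given by Lemma 2 with $\alpha=\epsilon/16$. If $\eta T\ge32S_0/\epsilon$, at most a fraction $\epsilon/8$ of the steps lies outside regular blocks. These steps add at most $\epsilon/4$ to the mean. ∎

### D. Proof of Theorem 3

For a constant pace, $\sum_i\|y_i-x_i^*\|^2/a_i$ is a Lyapunov function. We replace $1/a_i$ by a smoothed weight $z_i^2$. The cost of smoothing will telescope across octaves.

**Step 1: the weights.** Let

$$\psi(v)=\max\{-\tfrac14,\min\{v,\tfrac14\}\}+\frac v{32B},\qquad\Psi(v)=\int_0^v\psi .$$

For $\eta>0$ define

$$\mathcal E(\eta)=\sum_i\ \min_{z_i}\int_0^T\Big(\Psi\big(z_i'/\eta\big)+\tfrac12p_iz_i^2-\ln z_i\Big)dt,$$

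where $z_i$ ranges over positive functions in $H^1(0,T)$. Truncating $z_i$ to $[1,\sqrt B]$ does not increase the integrand. By convexity and coercivity, there is therefore a minimizer with values in $[1,\sqrt B]$.

Pass to the time $s=\eta t$, write a dot for $d/ds$, and put $a(s)=p(s/\eta)$ and $b_i=\psi(\dot z_i)$. The Euler–Lagrange equation and natural boundary conditions are

$$\dot b_i=a_iz_i-1/z_i,\qquad b_i(0)=b_i(\eta T)=0.\tag{9}$$

Hence $|\dot b_i|\le\sqrt B$ and $|\ddot z_i|\le32B^{3/2}$. Integrating $2\dot z_i\ddot z_i$ from the last zero of $\dot z_i$ gives $\dot z_i^2\le64B^2$. It follows that

$$|b_i|\le\tfrac12.\tag{10}$$

Put $\rho=\sum_ib_i\dot z_i$, whose terms are nonnegative, and $h=\big(\sum_i(1+a_iz_i^2)b_i^2\big)^{1/2}$. By (9) and integration by parts over $[0,\eta T]$,

$$\int a_iz_i^2b_i^2=\int b_i^2-\tfrac13\int\dot z_ib_i^3\le\int b_i^2.$$

Also $|b_i|\le2|\dot z_i|$, and either $|\dot z_i|\le|b_i|$ or $|b_i|\ge\frac14$. Therefore

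$$\int_0^{\eta T}h^2\le4\int_0^{\eta T}\rho,\qquad|\dot z_i|\le h+4\rho.\tag{11}$$

**Step 2: counting octaves.** The function $\mathcal E$ is nonincreasing. Testing with $z_i\equiv1$ gives $\mathcal E\le NT/2$. Minimizing the integrand pointwise gives $\mathcal E\ge NT(1-\ln B)/2$. So $\mathcal E$ decreases by at most $\frac12NT\ln B$ in total.

We have $\Psi(v)-\Psi(v/2)\ge\frac12\Psi(v)\ge\frac14v\psi(v)$. Testing $\mathcal E(2\eta)$ with the minimizers for $\eta$ yields

$$\bar\rho(\eta):=\frac1{\eta T}\int_0^{\eta T}\rho\,ds\le\frac4T\big(\mathcal E(\eta)-\mathcal E(2\eta)\big).$$

If step sizes lie in distinct octaves of the same parity, their intervals $[\eta,2\eta]$ are disjoint. Summing over each parity shows that

$$\{\eta:\bar\rho(\eta)>\epsilon\}\ \text{ meets at most }\ 4N\epsilon^{-1}\ln B\ \text{ octaves.}\tag{12}$$

**Step 3: the Lyapunov function.** Let $y$ be an $a$-flow. Put $e=y-x^*$, $G=G(y)$ and $\phi=\sum_i\phi_i(y)$. Define $\nu_i$ by $\dot y_i=-a_i(G_i+\nu_i)$. By (2), $\langle\nu_i,e_i\rangle\ge\phi_i$.

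Let $P=\sum_i\|\dot y_i\|^2/a_i$ and $U=\|e\|+\sqrt P$. Almost everywhere,

$$\|\dot G\|\le\sqrt P,\qquad\sum_ia_i\|\nu_i\|^2\le U^2,\qquad\dot W\le\tfrac52\|e\|^2-\tfrac12P,\tag{13}$$

where the last inequality uses (6).

Set $\xi_i=z_ie_i+b_iG_i$. By (10), $\frac14\|e\|^2\le\|\xi\|^2\le2B\|e\|^2$. By (9), the terms $a_iz_iG_i$ cancel when we differentiate:

$$\dot\xi_i=-G_i/z_i-a_iz_i\nu_i+\dot z_ie_i+b_i\dot G_i.$$

Thus

$$\langle\xi,\dot\xi\rangle=-\langle G,e\rangle-\sum_ia_iz_i^2\langle\nu_i,e_i\rangle+\sum_i\langle\xi_i,\dot z_ie_i+b_i\dot G_i\rangle-\sum_ib_i\langle G_i,G_i/z_i+a_iz_i\nu_i\rangle.$$

The first two terms total at most $-\mu\|e\|^2-\phi/B$. By (11) and (13), the third is at most $hU\|\xi\|+8\rho\|\xi\|^2$. The fourth is at most $2hU\|e\|\le4hU\|\xi\|$.

Let $V=\|\xi\|^2+\frac\mu3W$. Using (13) and $U^2\le2(\|e\|^2+P)$, we get

$$\dot V\le-\mu\|e\|^2-\frac{2\phi}B-\frac\mu{12}U^2+10hU\|\xi\|+16\rho V.$$

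Maximize over $U$ and use $V\le3B\|e\|^2+\frac\mu3\phi$. This gives

$$\dot V\le\Big(-\frac\mu{3B}+\Gamma\Big)V,\qquad\Gamma=\frac{300h^2}\mu+16\rho .$$

For $0\le s_1\le s_2\le\eta T$ we conclude that

$$\|y(s_2)-x^*\|^2\le12B\exp\Big(-\frac{\mu(s_2-s_1)}{3B}+\int_{s_1}^{s_2}\Gamma\Big)W(y(s_1)).\tag{14}$$

By (11), $\int_0^{\eta T}\Gamma\le1216\,\mu^{-1}\eta T\bar\rho(\eta)$. So by (12), outside $O(NB\mu^{-2}\ln B)$ octaves,

$$\int_0^{\eta T}\Gamma\le\frac{\mu\eta T}{12B}.\tag{15}$$

**Step 4: discrete time.** Let $S_0=12B\mu^{-1}\ln(c_1B^2)$ for a large absolute constant $c_1$. Remove $O(S_0)$ further octaves, so that $\eta\le e^{-(c_0+1)(S_0+1)}\le1/B$. Split $[0,T)$ into runs of $\lceil S_0/\eta\rceil$ steps and one shorter run.

Consider a run whose length in the variable $s$ is $S\le S_0+1$. The pace $a$ is $\eta$-close, and $\eta e^{c_0S}\le e^{-S}$. By Lemma 1(b) and (14), the run multiplies the squared distance by at most

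$$c_1B^2\exp\Big(-\frac{\mu S}{3B}+\int_{\rm run}\Gamma\Big).$$

For $S<2$ this bound follows directly from the one-step Lipschitz bound. On each full run, $c_1B^2\le e^{\mu S/(12B)}$. Multiplying the factors and using (15) proves the estimate. The removed octaves were defined from the schedule, $T$, $B$ and $\mu$ alone. ∎

### E. Proof of Theorem 4

**The game.** Put $\sigma=4\mu$ and $\beta=800\sigma$, with $\mu$ small enough that $\beta\le\frac18$. For four agents, write $Y=(y_2,y_3)$ and let

$$2F(y)=\big(\sigma y_1,\ \ \sigma y_2+y_3-\tfrac\sigma2y_1,\ \ \sigma y_3-y_2,\ \ \sigma y_4-\tfrac\sigma2\|Y\|\big).$$

The right side is the sum of $\sigma y$, a skew-symmetric map of norm one, and a $\frac\sigma2$-Lipschitz map. So $F$ is $\mu$-strongly monotone and $1$-Lipschitz, with $x^*=0$. The costs $C_i=\int_0^{y_i}F_i(r,y_{-i})\,dr$ are convex in $y_i$. Agent 1 will supply an error, agents 2 and 3 will amplify it, and agent 4 will store it.

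For a *speed* $\omega>0$, consider $\dot y_i=-2\omega a_i(s)F_i(y)$ on $[0,1]$, with $y(0)=(1,0,0,0)$. Start from the pace $(\frac1B,\frac34,1,\frac1B)$. We modify only $a_1$ and $a_2$, always keeping $\int_0^1a_1<2/B$ and $a_2\in[\frac12,1]$. Then

$$y_1(s)\ge e^{-2\sigma\omega/B},\qquad y_4(1)\ge\frac{\sigma\omega}{2B}\,e^{-\sigma\omega/B}\int_0^1\|Y\|\,ds.\tag{16}$$

Call $\omega$ *resonant* if $y_4(1)>e^{\sigma\omega/B}$.

**Amplification.** With $\omega=1$, $y_1=0$ and $a_2=v\in[\frac12,1]$, the pair obeys

$$\dot y_2=-v(\sigma y_2+y_3),\qquad\dot y_3=y_2-\sigma y_3.\tag{17}$$

Its angular velocity lies in $[\frac14,\frac54]$. The form $Q=y_2^2/v+y_3^2$ satisfies $\dot Q=-2\sigma\|Y\|^2\ge-2\sigma Q$.

Use the pace $v^-$ while $y_2y_3>0$, and $v^-+\beta$ otherwise. A half-turn from the $y_2$-axis takes a time $\tau\le4\pi$. Applying the bound on $Q$ in each quadrant shows that it multiplies $\|Y\|^2$ by at least

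$$\frac{v^-+\beta}{v^-}\,e^{-2\sigma\tau}\ge e^{\beta/2-2\sigma\tau}.$$

So $\ln\|Y\|$ grows at a mean rate of at least $\beta/(16\pi)-\sigma\ge14\sigma$. The resulting pace is periodic, and its mean is continuous in $v^-$. For any $v\in[\frac58,\frac78]$, some $v^-\in[v-\beta,v]$ therefore gives mean pace $v$. Call this rule the *pump with mean $v$*.

**Adding a resonance.** For $I=[j/B,(j+1)/B]$, let $\mathcal V(I)=B\int_I(a_2-\frac34)^2$.

*Claim.* Suppose $\mathcal V(I)\le\frac1{128}$. For every large $\omega$, the pace can be changed on $I$ so that $\omega$ is resonant, the primitive of the pace changes uniformly by $O(1/\omega)$, and $\mathcal V(I)$ increases by at most $2\beta^2$. Implied constants may depend on the current pace but not on $\omega$.

On the initial window of $I$ of length $1/\omega$, leave $a_2$ unchanged; it is constant there for large $\omega$. Set $a_1=1$ on one half of this window and $a_1=\frac12$ on the other. The two orders give two candidate paces. Their values of $y_1$ differ with a fixed sign inside the window and agree after it.

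Let $Z$ be the difference of their vectors $Y$. By variation of constants, $Z=y_1(j/B)Z_0$ at the end of the window, with $Z_0$ independent of $\omega$. Under (17), the vector $(1,0)$ turns by less than $\pi/2$ in unit time. All contributions to the first coordinate of $Z_0$ thus have the same sign, and $Z_0\ne0$. After the window, $Z$ solves (17) at speed $\omega$.

On the rest of $I$, take each constant piece of $a_2$ whose value $v$ lies in $[\frac58,\frac78]$. Replace it, in both candidates, by the pace obtained from running the pump with mean $v$ along $Z$. By Chebyshev's inequality, these pieces have total length at least $|I|/2-1/\omega$. On the other pieces, $\ln\|Z\|$ decreases at rate at most $\sigma\omega$, up to $O(1)$ per piece. Hence $\ln\|Z\|$ gains at least $6\sigma\omega/B-O(1)$.

By (16), $\|Z\|\ge e^{4\sigma\omega/B-O(1)}$ on the final window of $I$ of length $1/\omega$. By (16) again and the triangle inequality, one of the two candidates has $y_4(1)\ge e^{3\sigma\omega/B-O(1)}$. For that candidate, $\omega$ is resonant when it is large.

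Each pump has period $O(1/\omega)$ and preserves the mean, so the primitive changes by $O(1/\omega)$. The function $a_2$ changes pointwise by at most $\beta$. The cross term in $\mathcal V(I)$ is $O(1/\omega)$, because the old $a_2$ is a fixed step function. This proves the claim.

**Iteration.** At a fixed speed, $y(1)$ is continuous under uniform convergence of the primitive of the pace. To see this, apply Lemma 1(a) to two nearby paces and a fine rounding of one of them. So taking each new $\omega$ large preserves all earlier resonances, as well as the inequality $\int a_1<2/B$. The claim can therefore be applied at least $1/(256\beta^2)$ times on each of the $B$ intervals.

Take $\lfloor N/4\rfloor$ independent copies of the game. Give each remaining agent $F_i=\mu x_i$, pace one and initial action zero. Treat the copies in turn, choosing each speed at least twice the previous one. This produces at least $\lfloor N/4\rfloor B/(256\beta^2)\ge cNB\mu^{-2}$ speeds, each resonant for some copy. The smallest can be as large as we wish.

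Finally, extend the pace by one beyond $s=1$, and use the rounding of $t\mapsto a(t/T)$ with step sizes $\eta=2\omega/T$. These lie in different octaves. By Lemma 1(a), for all large $T$ each of them gives

$$\|x_T\|>e^{\sigma\omega/B}=e^{2\mu\eta T/B}.$$

Since $\|x_0\|\le\sqrt N$, the theorem follows once the smallest speed is large enough. ∎

### F. Proof of Theorem 5

Use the blocks and constants of Appendix B with $\gamma'=\gamma/2$, and assume $\epsilon<1$. Put $\zeta^2=\delta^2+\eta/\delta^2$. Implied constants below do not depend on $\eta$, $\delta$, $T$ or the schedule.

The rescaled iterates $\tilde x_t=x_t/(1-\delta/R)$ follow (1) with $F_i$ replaced by $\tilde g_{i,t}=g_{i,t}/(1-\delta/R)$, and $\|\tilde g_{i,t}\|=O(1/\delta)$. Condition on the past and on the other agents' current directions. The mean of $g_{i,t}$ is then the average of $F_i(\cdot,\hat x_{-i,t})$ over the ball of radius $\delta$ about $x_{i,t}$ [17]. A replayed action is at most one update old, so $\|\hat x_t-x_t\|=O(\delta+\eta/\delta)$. Therefore

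$$\big\|\mathbb E[\tilde g_{i,t}\mid\text{past}]-F_i(\tilde x_t)\big\|=O(\zeta).$$

Within a block, let $x_t'$ be the exact iteration (1) started from the value of $\tilde x$ at the beginning of that block. Nonexpansiveness of the projection and the decomposition into mean and variance give

$$\mathbb E\|\tilde x_{t+1}-x_{t+1}'\|^2\le(1+\eta)^3\,\mathbb E\|\tilde x_t-x_t'\|^2+O(\eta\zeta^2).$$

This error stays $O(\zeta^2)$ for $\ell$ steps. Let $r_j=(\mathbb E\|\tilde x_{j\ell}-x^*\|^2)^{1/2}$. Minkowski's inequality gives

$$r_{j+1}\le\lambda_jr_j+O(\zeta),\tag{18}$$

where $\lambda_j=e^{-\gamma''S}$ if block $j$ is regular and $\lambda_j=e^S$ otherwise.

Let there be $n$ blocks. Remove the octaves meeting $(\theta,1]$ and those given by Lemma 2 with $\alpha\epsilon$ in place of $\alpha$. At most $\alpha\epsilon n$ blocks are then irregular.

Call $j\le n$ *spoiled* if, for some $k<j$, more than $\alpha(j-k)$ of the blocks $k,\dots,j-1$ are irregular. Take the largest spoiled $j$ with such a $k$, and repeat among the indices at most $k$. The selected ranges of blocks are disjoint, and the sets $\{k+1,\dots,j\}$ cover all spoiled indices. So at most $\epsilon n$ indices are spoiled.

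If $j$ is not spoiled, (8) gives $\lambda_k\cdots\lambda_{j-1}\le e^{-\gamma'S(j-k)}$ for every $k<j$. Unrolling (18) yields $r_j=O(e^{-\gamma'Sj}+\zeta)$. The same bound, with a larger constant, holds at all $t\in[j\ell,(j+1)\ell)$. Spoiled indices account for at most $\epsilon n\ell\le\epsilon T$ times. Since $\|x_t-\tilde x_t\|=O(\delta)$, the theorem follows. ∎
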